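# Uniformly Consistent Multi-Task Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal multi-task kernel can approximate any continuous vector-valued function uniformly on compact sets. We ask whether regularized least squares can also *learn* the function uniformly, whatever the distribution of the inputs. The answer depends on the number of tasks. On every separable metric space we construct a continuous universal kernel of finite trace, with infinitely many tasks, which is uniformly consistent for all input distributions and all tasks at once. A second kernel attains the minimax risk for Hölder functions at every point and for every design. With $n$ tasks, no bounded kernel is uniformly consistent once the input dimension reaches $2n$. For Sobolev kernels, and for kernels smooth off the diagonal, no finite number of tasks suffices in dimension three. In particular, real functions on the plane cannot all be learned uniformly with one bounded scalar kernel, but they can be learned after tasks with identically zero outputs are attached.

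**Keywords.** Multi-task kernels, uniform consistency, regularized least squares, Lebesgue constants, covering dimension.

## 1. Introduction

Learning several tasks together is usually justified by the information which the tasks share. In a kernel method this sharing is expressed by a kernel whose values are operators on the space of outputs. Caponnetto, Micchelli, Pontil and Ying (2008) characterized the kernels of this kind which are universal. Their motivation was a strong form of consistency: for every continuous target, the learned function should converge uniformly on compact sets.

Universality provides good approximants, but does not say that an algorithm finds them. The distribution-free theory of regularized least squares gives convergence in mean square (Caponnetto and De Vito, 2007; see also Carmeli et al., 2010). Known results in the uniform norm restrict the problem further. Smale and Zhou (2007) and Fischer and Steinwart (2020) impose source conditions which link the target to the input distribution. Hou and Li (2026) obtain sharp rates on Hölder classes when the input density is bounded away from zero.

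Without noise, the question is one about Lebesgue constants. Yakowitz and Szidarovszky (1985) claimed that kriging converges for all continuous functions. Vazquez and Bect (2009) found the gap in their proof and showed that the claim amounts to boundedness of these constants. Boundedness holds for certain kernels and quasi-uniform nodes (Hangelbroek et al., 2010), and for certain univariate kernels and arbitrary nodes (Song et al., 2013). Lin et al. (2019) study the multi-task version.

In this paper we show that uniform consistency can be achieved in every dimension by coupling infinitely many tasks, and that it cannot be achieved with few. The additional tasks need not carry any information. There is a classical parallel. Lagrange interpolation diverges for some continuous function (Faber, 1914), whereas interpolation at Chebyshev nodes converges once the derivatives there are set to zero (Fejér, 1916).

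Section 2 defines uniform consistency and gives examples. Section 3 contains the positive results, Theorems 3 and 4. In Section 4 we state the negative result, Theorem 9, and derive a necessary condition for consistency. Section 5 applies this condition to four classes of kernels.

## 2. Regularized Least Squares in Vector-Valued RKHS

Let $\mathcal X$ be a separable metric space. The tasks are indexed by a set $\Omega$, which is either $\{1,\dots,n\}$ with counting measure or a unit cube with Lebesgue measure. The output space is $\mathcal Y=L^2(\Omega)$. We write $\|y\|_\infty$ for the essential supremum of $|y|$, and regard a function $f:\mathcal X\to\mathcal Y$ also as a function $f(x,\omega)$.

A multi-task kernel $K$ has a reproducing kernel Hilbert space $\mathcal H_K$, generated by the sections $K_xy=K(\cdot,x)y$, in which $(h(x),y)=\langle h,K_xy\rangle_K$ (Micchelli and Pontil, 2005). The kernel is *bounded* if $\kappa^2:=\sup_x\|K(x,x)\|$ is finite. Continuity of $K$ refers to the operator norm. A continuous kernel is *universal* if, for every compact $\mathcal Z\subseteq\mathcal X$, its sections at points of $\mathcal Z$ span a dense subspace of $\mathcal C(\mathcal Z,\mathcal Y)$.

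Given data $(x_i,y_i)$, $1\le i\le m$, and $\lambda_m>0$, the estimator is

$$f_m:=\operatorname*{argmin}_{h\in\mathcal H_K}\ \frac1m\sum_{i=1}^m\|h(x_i)-y_i\|^2+\lambda_m\|h\|_K^2. \tag{1}$$

**Definition 1** *A distribution on $\mathcal X\times\mathcal Y$, with input marginal $\nu$, is* admissible *if $\mathbb E\|y\|^2<\infty$ and $\mathbb E(y\mid x)=f(x)$, where $f$ is bounded and continuous on $\mathcal X\times\Omega$. The kernel $K$ is* uniformly consistent *with the sequence $(\lambda_m)$ if, for independent samples from any admissible distribution and any compact subset $\mathcal Z$ of the support of $\nu$,*

$$\sup_{x\in\mathcal Z}\|f_m(x)-f(x)\|_\infty\to0\quad\text{in probability}.$$

For finitely many tasks and compact $\mathcal X$, every continuous target is admitted. The restriction to the support is unavoidable, since the distribution does not determine $f$ elsewhere.

Let $f^\lambda$ minimize $\mathbb E\|h(x)-y\|^2+\lambda\|h\|_K^2$. The following standard estimate (compare Smale and Zhou, 2007) shows that the difficulty lies in the behavior of $f^\lambda$.

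**Proposition 2** *If $K$ is bounded and continuous and $\lambda=\lambda_m$, then*
$$\mathbb E\|f_m-f^{\lambda}\|_K^2\le\frac{\kappa^2\,\mathbb E\|y\|^2}{m\lambda^2}.$$

**Proof** Put $\xi_i=K_{x_i}(y_i-f^\lambda(x_i))$ and $C_m=\frac1m\sum_iK_{x_i}K_{x_i}^*$. The two optimality conditions give $\lambda f^\lambda=\mathbb E\xi_1$ and $(C_m+\lambda)(f_m-f^\lambda)=\frac1m\sum_i\xi_i-\mathbb E\xi_1$. Comparing $f^\lambda$ with $h=0$ gives $\mathbb E\|\xi_1\|_K^2\le\kappa^2\mathbb E\|y\|^2$. Since $C_m\ge0$, the estimate follows. ■

Here are three familiar classes with $\mathcal Y=\mathbb R^n$, each containing universal kernels.

**Example 1** *Gaussian mixtures $K(x,t)=\int_0^\infty e^{-s|x-t|^2}dA(s)$ on $\mathbb R^d$, where $A$ is a finite positive semi-definite matrix measure. They are smooth off the diagonal, and include sums of Matérn kernels with positive semi-definite matrix coefficients.*

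**Example 2** *The kernel of the Sobolev space $W^s(\mathbb R^d)^n$, $s>d/2$, under any equivalent Hilbert norm.*

**Example 3** *Continuous kernels which depend only on $x-t$ on a torus, or only on $x\cdot t$ on a sphere.*

We shall see in Section 5 that none of these is uniformly consistent when the dimension is at least three, or at least two in Example 3.

## 3. Consistent Kernels by Nested Partitions

Our main result is the following.

**Theorem 3** *Let $\mathcal X$ be any separable metric space and $\mathcal Y=L^2[0,1]$. There is a continuous universal kernel $K$, with $\operatorname{tr}K(x,x)=2$ for all $x$, which is uniformly consistent with every sequence such that $\lambda_m\to0$ and $m\lambda_m^2\to\infty$.*

The same method yields optimal rates with no assumption on the inputs. Give $\mathcal X=[0,1]^d$ the maximum norm, and let $\mathcal F_\alpha$ consist of the real functions with $|f|\le1$ and $|f(x)-f(t)|\le|x-t|^\alpha$. For fixed inputs $x_1,\dots,x_m$, let $N(x,r)$ count those within distance $r$ of $x$, and put

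$$r(x):=\min\{r\in(0,1]:N(x,r)\ge r^{-2\alpha}\}.$$

We observe $u_i=f(x_i)+\varepsilon_i$, where the errors are independent and centered, with variance at most one. We apply (1) with $\lambda_m=1/m$ to the constant functions $y_i=u_i\mathbf 1$, and estimate $f(x)$ by $\hat f(x)=(f_m(x),\mathbf 1)$.

**Theorem 4** *Let $0<\alpha<1$ and $\mathcal Y=L^2([0,1]^d)$. There are a continuous universal kernel and a constant $C$ such that, for all $m$, all inputs and all $x\in[0,1]^d$,*

$$\sup_{f\in\mathcal F_\alpha}\mathbb E|\hat f(x)-f(x)|^2\le C\,r(x)^{2\alpha}.$$

*For standard Gaussian errors, every estimator has maximal risk at least $c\,r(x)^{2\alpha}$ at $x$, where $c>0$ is an absolute constant.*

Both theorems rest on Lemmas 5 and 6 below. In this section $\Omega$ is a half-open unit cube. A *cell system* is a sequence $\mathcal P_0,\mathcal P_1,\dots$ of finite Borel partitions of $\mathcal X\times\Omega$, each refining the previous one, such that for every cell $Q$ the indicator of

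$$Q_x:=\{\omega:(x,\omega)\in Q\}$$

depends continuously on $x$ as an element of $\mathcal Y$. Cells of different levels are counted as different. Choose weights $w_\ell>0$ with $\sum_\ell w_\ell\mu_\ell<\infty$, where $\mu_\ell:=\sup\{|Q_x|:Q\in\mathcal P_\ell,\ x\in\mathcal X\}$, and define

$$K(x,t)y:=\sum_{\ell\ge0}w_\ell\sum_{Q\in\mathcal P_\ell}(y,1_{Q_t})\,1_{Q_x}. \tag{2}$$

**Lemma 5** *The kernel (2) is bounded and continuous. Its RKHS consists of the functions*

$$h_b=\sum_Qb_Q1_Q,\qquad\text{with}\quad\|b\|^2:=\sum_\ell w_\ell^{-1}\sum_{Q\in\mathcal P_\ell}b_Q^2<\infty,$$

*and $\|h\|_K=\min\{\|b\|:h_b=h\}$. For each $x$ the series converges in $\mathcal Y$ and almost everywhere on $\Omega$. If the maximal diameter of the cells in $\mathcal P_\ell$ tends to zero, then $K$ is universal.*

**Proof** The sets $Q_x$ of one level are disjoint, so the inner sum in (2) is an operator of norm at most $\mu_\ell$. Hence (2) is a uniformly convergent sum of continuous kernels. It has the feature map $(\Phi(x)y)_Q=\sqrt{w_\ell}\,(y,1_{Q_x})$, which gives the description of $\mathcal H_K$. The $\mathcal Y$-norms of the levels of $h_b(x)$ have sum at most $(\sum w_\ell\mu_\ell)^{1/2}\|b\|$, which proves convergence.

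For compact $\mathcal Z$, the functions continuous on $\mathcal Z\times\overline\Omega$ are dense in $\mathcal C(\mathcal Z,\mathcal Y)$. If the cells shrink, each such function is a uniform limit of functions constant on the cells of one level. Thus the features are dense. By Theorem 4 of Caponnetto et al. (2008), the features and the sections of a continuous kernel have the same closed span in $\mathcal C(\mathcal Z,\mathcal Y)$. ■

The next lemma says that regularized least squares with this kernel performs repeated local averaging. The recursion is of the kind used in estimation on trees (Chou et al., 1994). The positivity comes from the truncation argument of Beurling and Deny (1958).

Let $\nu$ be a finite measure on $\mathcal X$, let $\sigma=\nu\otimes d\omega$, and let $f$ be a bounded Borel function on $\mathcal X\times\Omega$. Let $b$ minimize

$$\int(h_b-f)^2d\sigma+\lambda\|b\|^2. \tag{3}$$

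Write $c_Q$ for the sum of the coefficients of $Q$ and its ancestors. Write $Q^-$ for the parent of $Q$, with $c_{Q^-}=0$ at level zero. Then $h_b(x,\omega)$ is the limit of $c_Q$ along the cells containing $(x,\omega)$.

**Lemma 6** *For each $Q\in\mathcal P_\ell$ there are $\gamma_Q\ge0$ and $M_Q\in[\inf_Qf,\sup_Qf]$ such that*

$$c_Q=\frac{c_{Q^-}+\gamma_QM_Q}{1+\gamma_Q}. \tag{4}$$

*Moreover, if $0\le\nu'\le\nu$ and $\sigma'=\nu'\otimes d\omega$, then*

$$\gamma_Q\ge\frac{w_\ell\,\sigma'(Q)}{\lambda+\sum_{j>\ell}w_j\max\{\sigma'(Q'):Q'\in\mathcal P_j,\ Q'\subseteq Q\}}. \tag{5}$$

**Proof** If $\sigma(Q)=0$, then $b_Q=0$ and we take $\gamma_Q=0$. Otherwise define, on $L^2(Q,\sigma)$,

$$Lg:=\sum_{j>\ell}w_j\sum_{Q'\in\mathcal P_j,\,Q'\subseteq Q}1_{Q'}\int_{Q'}g\,d\sigma,\qquad R:=\lambda(L+\lambda)^{-1}.$$

Consider the problem of minimizing $\int_Q(h_\beta-g)^2d\sigma+\lambda\|\beta\|^2$ over coefficients $\beta$ carried by the proper descendants of $Q$. By the normal equations, its solution has residual $g-h_\beta=Rg$, and the minimum equals $(Rg,g)$.

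The coefficients of $b$ below $Q$ solve this problem for $g=f-c_Q$. Differentiating (3) with respect to $b_Q$, we therefore obtain

$$\frac{\lambda}{w_\ell}(c_Q-c_{Q^-})=\int_Q(f-h_b)\,d\sigma=\int_Q(f-c_Q)\,R1\,d\sigma. \tag{6}$$

We claim that $R1\ge0$. Take the solution $\beta$ for $g=1$, and replace each of its partial sums $s$ along a chain of cells by $\min(s,1)$. No coefficient increases in absolute value. The function $h_\beta$ becomes $\min(h_\beta,1)$, which fits $g$ at least as well. By uniqueness $h_\beta\le1$, which proves the claim.

Now (4) follows from (6), with $\gamma_Q=w_\ell(R1,1)/\lambda$ and with $M_Q$ the mean of $f$ for the weight $R1\,d\sigma$. Being a minimum, $(R1,1)$ does not increase when $\sigma$ is replaced by $\sigma'$. It is therefore at least $\lambda\sigma'(Q)/(\lambda+\|L'\|)$, where $L'$ is the operator formed with $\sigma'$. Level $j$ of $L'$ has norm $w_j\max\sigma'(Q')$, which gives (5). ■

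It remains to choose the cells. Our first choice adapts the construction of averaging operators due to Milutin (see Pełczyński, 1968).

**Proof of Theorem 3** Embed $\mathcal X$ in a compact metric space $\overline{\mathcal X}$, for example the Hilbert cube, and use its metric. For each $\ell\ge1$ choose a finite continuous partition of unity $(\phi_{\ell i})_i$ on $\overline{\mathcal X}$ such that each set $\{\phi_{\ell i}>0\}$ has diameter at most $1/\ell$. After splitting each function into two equal halves, we may assume that $\phi_{\ell i}\le1/2$.

For each $x$, start from $I_\emptyset(x)=[0,1)$. Given a word $a$ of length $\ell-1$, cut $I_a(x)$ from left to right into half-open intervals $I_{ai}(x)$, possibly empty, of lengths $\phi_{\ell i}(x)|I_a(x)|$. The cells of level $\ell$ are the nonempty sets

$$\{(x,\omega)\in\mathcal X\times\Omega:\omega\in I_a(x)\},\qquad|a|=\ell.$$

The endpoints of the intervals are continuous on $\overline{\mathcal X}$, so this is a cell system.

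The cells shrink. Indeed, if $(x,\omega)$ and $(t,\omega')$ lie in one cell of level $\ell$, then $x$ and $t$ are within distance $1/\ell$. For $j\le\ell$ we also have $|\omega-\omega'|\le2^{-j}+|e(x)-e(t)|$, where $e$ is the left endpoint of the ancestor of level $j$. For fixed $j$ there are finitely many such functions $e$, all uniformly continuous.

Take $w_\ell=2^{-\ell}$. By Lemma 5 the kernel is continuous and universal, and $\operatorname{tr}K(x,x)=\sum_\ell w_\ell=2$. The Cauchy–Schwarz inequality gives

$$\sup_x\|h(x)\|_\infty\le\sqrt2\,\|h\|_K,\qquad h\in\mathcal H_K. \tag{7}$$

For an admissible distribution, $f^\lambda$ is the function $h_b$ obtained from (3). Fix $(x,\omega)$, let $Q_\ell$ be its cell of level $\ell$, and put $\epsilon_j=\sup_{Q_j}|f-f(x,\omega)|$. By (4), all $|c_Q|$ are at most $\sup|f|$. For $\ell>j$, the same formula shows that the excess

$$\Delta_\ell:=\big(|c_{Q_\ell}-f(x,\omega)|-\epsilon_j\big)_+$$

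satisfies $\Delta_\ell\le\Delta_{\ell-1}/(1+\gamma_{Q_\ell})$. By (5), $\gamma_{Q_\ell}\ge1/2$ whenever $\sigma(Q_\ell)\ge2^\ell\lambda$. If this holds for $j<\ell\le j+k$, then

$$|f^\lambda(x,\omega)-f(x,\omega)|\le\epsilon_j+2\,(2/3)^k\sup|f|. \tag{8}$$

Now let $x$ range over a compact subset $\mathcal Z$ of the support of $\nu$. Since $f$ is continuous at the points of the compact set $\mathcal Z\times[0,1]$, we have $\epsilon_j\to0$ uniformly in $(x,\omega)$. Thus the right side of (8) is uniformly small for suitable $j$ and $k$.

The length $|(Q_\ell)_t|$ is continuous in $t$ and positive at $t=x$. Since $x$ is in the support of $\nu$, it follows that $\sigma(Q_\ell)>0$. There are finitely many cells of level at most $j+k$, so (8) holds on all of $\mathcal Z\times\Omega$ once $\lambda$ is small. Hence $f^\lambda\to f$ uniformly there. Proposition 2 and (7) complete the proof. ■

**Corollary 7** *For the kernel of Theorem 3, any data and any $\lambda_m>0$, we have $\sup_x\|f_m(x)\|_\infty\le\max_i\|y_i\|_\infty$. If $x_1,x_2,\dots$ is any sequence, $y_i=f(x_i)$ with $f$ as in Definition 1, and $m\lambda_m\to0$, then $f_m\to f$ uniformly on compact subsets of the closure of $\{x_i\}$.*

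**Proof** Apply Lemma 6 to the empirical measure, averaging the outputs at repeated inputs. The first claim follows from (4). If $Q_x\ne\emptyset$ for some $x$ in the closure of the inputs, then $|Q_{x_i}|>0$ for some $i$. Hence $m\sigma(Q)\ge|Q_{x_i}|$ for all $m\ge i$, and (8) applies for large $m$. ■

**Corollary 8** *On any separable metric space there is a continuous universal kernel with $\mathcal Y=\ell^2$ which has the following property. Take any admissible distribution with outputs in $\mathbb R^n$, and extend its outputs by zeros. Then the first $n$ components of (1) are uniformly consistent, with $\lambda_m$ as in Theorem 3.*

**Proof** Identify $\ell^2$ with $L^2[0,1]$ by the cosine basis. The extended distribution is admissible, and each coefficient of the error is bounded by its norm $\|\cdot\|_\infty$. ■

**Proof of Theorem 4** Choose an integer $D$ so large that

$$D^{2\alpha}\ge2,\qquad2^d\big(3D^{-2\alpha}+2d/D\big)\le D^{-\alpha}/2.$$

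Let the cell of level $\ell$ containing $(x,\omega)$ be determined by the integer vectors $\lfloor D^\ell\omega\rfloor$ and

$$z_\ell:=\lfloor D^\ell(\omega+x)\rfloor-\lfloor D^\ell\omega\rfloor.$$

This is a cell system whose cells have diameter at most $2D^{-\ell}$. For a cell with $z_\ell=z$ we have

$$|Q_x|=D^{-d\ell}\,T(D^\ell x-z),\qquad T(v):=\prod_{i=1}^d(1-|v_i|)_+,$$

and $T$ is $d$-Lipschitz. Take $w_\ell=D^{(d-2\alpha)\ell}$. Lemma 5 shows that the kernel is continuous and universal.

Fix $x$, and write $r=r(x)$ and $N=N(x,r)$. Let $J\ge-1$ be the largest integer with $D^{-J-1}\ge r$.

*The bias.* By linearity, $\mathbb Ef_m$ solves (3) with $\nu=\sum_i\delta_{x_i}$ and $\lambda=1$. Let $\nu'$ retain the $N$ inputs within distance $r$ of $x$. For $\ell\le J$, the denominator in (5) is at most $1+2ND^{-2\alpha(\ell+1)}\le3ND^{-2\alpha(\ell+1)}$. Hence the cell $Q_\ell$ containing $(x,\omega)$ satisfies

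$$\frac1{1+\gamma_{Q_\ell}}\le\vartheta_\ell:=\Big(1+\tfrac13D^{2\alpha}\big(T(D^\ell x-z_\ell)-d/D\big)_+\Big)^{-1}.$$

Regard $\omega$ as uniformly distributed, and let $a_{\ell+1}$ be its vector of $(\ell+1)$-st digits in base $D$. Then $z_\ell=\lfloor(a_{\ell+1}+z_{\ell+1})/D\rfloor$, and $a_{\ell+1}$ is independent of $z_{\ell+1},z_{\ell+2},\dots$. Given these later vectors, $z_\ell$ takes at most $2^d$ values $z$, with probabilities

$$T(z_{\ell+1}/D-z)\le T(D^\ell x-z)+d/D.$$

The conditional expectation of $\vartheta_\ell$ is therefore at most $2^d(3D^{-2\alpha}+2d/D)\le D^{-\alpha}/2$.

Put $e_\ell=|c_{Q_\ell}-f(x)|$, with $e_{-1}=|f(x)|\le1$. By (4), $e_\ell\le\vartheta_\ell e_{\ell-1}+2D^{-\alpha\ell}$ for $\ell\le J$. Expanding this recursion and conditioning successively, we obtain

$$\int e_J\,d\omega\le\sum_{\ell=-1}^J2D^{-\alpha\ell}\big(D^{-\alpha}/2\big)^{J-\ell}\le4D^{-\alpha J}.$$

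For $\ell>J$, formula (4) gives $e_\ell\le\max(e_J,2D^{-\alpha J})$. Thus the bias is at most $6D^{-\alpha J}\le6D^{2\alpha}r^\alpha$.

*The variance.* The normal equations give $\hat f(x)=\sum_iu_i(v_i,\mathbf 1)$, where the vectors $v_i\in\mathcal Y$ minimize

$$\Big\|K_x\mathbf 1-\sum_iK_{x_i}v_i\Big\|_K^2+\sum_i\|v_i\|^2.$$

The variance is at most this minimum. As a competitor, take $v_i=\mathbf 1/N$ at the $N$ nearby inputs and $v_i=0$ elsewhere. The second term is then $1/N\le r^{2\alpha}$. The first is $O(r^{2\alpha})$, because for $|x-t|\le r$ the feature map gives

$$\|K_x\mathbf 1-K_t\mathbf 1\|_K^2=\sum_\ell D^{-2\alpha\ell}\sum_z\big(T(D^\ell x-z)-T(D^\ell t-z)\big)^2\le2^{d+1}\sum_\ell D^{-2\alpha\ell}\min(1,drD^\ell)^2.$$

*The lower bound.* Put $s=r/2$. The two functions $\pm(s^\alpha-|\cdot-x|^\alpha)_+$ belong to $\mathcal F_\alpha$. Their vectors of values at the inputs have squared length at most $N(x,s)s^{2\alpha}<1$. The two Gaussian laws of the data thus have total variation distance bounded away from one, while the values at $x$ differ by $2s^\alpha\ge r^\alpha$. Le Cam's two-point inequality gives the claim. ■

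## 4. Necessary Conditions for Finitely Many Tasks

We now show that infinitely many tasks cannot simply be replaced by a few. Except in the last case, no continuity of $K$ is assumed.

**Theorem 9** *Let $K$ be a bounded kernel with $\mathcal Y=\mathbb R^n$. In each of the following cases, $K$ is not uniformly consistent with any sequence $(\lambda_m)$, even for data without noise.*

1. *$\mathcal X$ contains a compact set $\mathcal Z$ of covering dimension at least $2n$.*
2. *$\mathcal X$ contains a closed ball $\mathcal Z$ of $\mathbb R^3$, and for each $t\in\mathcal Z$ the function $K(\cdot,t)$ is infinitely differentiable in the interior of $\mathcal Z$ away from $t$.*
3. *$\mathcal X$ contains a closed ball $\mathcal Z$ of $\mathbb R^3$, and there is a nonzero $v\in\mathcal C(\mathcal Z,\mathbb R^n)$ such that $qv$ extends to an element of $\mathcal H_K$ for every real polynomial $q$.*
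4. *$\mathcal X=\mathcal Z$ is a torus or a sphere of dimension at least two, and $K$ is as in Example 3.*

For the rest of this section, $K$ is a bounded matrix-valued kernel on a compact metric space $\mathcal Z$, and $\|h\|_{\mathcal Z}=\sup_{\mathcal Z}|h|$. We assume the following.

**(C)** For every $f\in\mathcal C(\mathcal Z,\mathbb R^n)$ and every discrete probability measure $\nu$ on $\mathcal Z$, the estimator formed from $y_i=f(x_i)$ converges to $f$ uniformly on the support of $\nu$, in probability.

By the Tietze and representer theorems, the restriction of a uniformly consistent kernel to a compact set satisfies (C). Since $\nu$ is discrete, no question of measurability arises. The next two lemmas are proved in the appendix.

**Lemma 10** *Under (C), $\lambda_m\to0$, and any data $f$ on a finite set $S\subseteq\mathcal Z$ have a minimal norm interpolant $P_Sf\in\mathcal H_K$. Moreover:*

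1. *There are a finite set $S_0$ and a constant $\Lambda$ such that $\|P_Sf\|_{\mathcal Z}\le\Lambda\max_S|f|$ for all $f$ and all finite $S\supseteq S_0$.*
2. *For every $f\in\mathcal C(\mathcal Z,\mathbb R^n)$ and $\epsilon>0$ there is a finite $S\supseteq S_0$ with $\|P_Sf-f\|_{\mathcal Z}\le\epsilon$.*

**Lemma 11** *Under (C), there are operators $\widetilde K_x:\mathbb R^n\to\mathcal H_K$, of norm at most $\kappa$, with the following property. For each $h\in\mathcal H_K$, the function $\tilde h(x):=\widetilde K_x^*h$ is continuous and agrees with $h$ outside a countable set. It equals $h(x)$ at isolated points and $\lim_{t\to x,\,t\ne x}h(t)$ at all other points.*

Let $V_0$ be the space of finite combinations of sections which vanish on $S_0$. By Lemma 10, every continuous function vanishing on $S_0$ is a uniform limit of elements $g\in V_0$. The functions $\tilde g$ approximate it equally well.

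For $g\in\mathcal H_K$ and $\delta>0$, let $g^{[\delta]}$ be the orthogonal projection of $g$ onto the closed span of the sections at points of $\{|g|\le\delta\}$. Define the *mass* of $g$ by

$$M(g):=\sup\{\langle g,h\rangle_K:h\in\mathcal H_K,\ \|h\|_{\mathcal Z}\le1\}.$$

The mass is homogeneous and subadditive, and $M(\sum_jK_{x_j}y_j)\le\sum_j|y_j|$.

**Lemma 12** *If $g\in\mathcal H_K$ vanishes on $S_0$, then $g^{[\delta]}=g$ on $\{|g|\le\delta\}$, and*
$$\|g^{[\delta]}\|_{\mathcal Z}\le\Lambda\delta,\qquad\|g^{[\delta]}\|_K^2=\langle g,g^{[\delta]}\rangle_K\le\Lambda M(g)\,\delta.$$

**Proof** The projection is the limit in $\mathcal H_K$ of $P_Sg$ along finite sets $S_0\subseteq S\subseteq\{|g|\le\delta\}$. Now apply Lemma 10. ■

Consistency thus forces $\mathcal H_K$ to contain functions of small norm which match $g$ near its zeros. We shall show that a bounded kernel cannot provide them in too many directions.

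**Definition 13** *Let $B$ be the closed Euclidean unit ball of $\mathbb R^k$. A* chart *of dimension $k$ and defect $\eta\ge0$ consists of an injective Borel map $s:B\to\mathcal Z$, a unit vector $e\in\mathbb R^n$, and functions $g_0,\dots,g_k\in\mathcal H_K$ vanishing on $S_0$, such that for all $p\in B$ and all unit vectors $\theta\in\mathbb R^k$,*

$$|\tilde g_0(s(p))-e|\le\tfrac12,\qquad\Big|\sum_{i=1}^k\theta_i\tilde g_i(s(p))-(\theta\cdot p)\,\tilde g_0(s(p))\Big|\le\eta.$$

For a chart, we put $g_{\theta,t}=\sum_{i=1}^k\theta_ig_i-tg_0$ and

$$\mathcal E(\delta):=\sup\big\{\|g_{\theta,t}^{[2\delta]}\|_K^2:|\theta|=1,\ |t|\le\tfrac14\big\}.$$

**Theorem 14** *Assume (C).*

1. *There is an absolute constant $c>0$ such that every chart of dimension three has $\mathcal E(\delta)\ge c/\kappa^2$ whenever $0<\delta\le1/4$ and $\delta\ge20\eta$.*
2. *No chart of dimension two and defect zero has $\mathcal E(\delta)=O(\delta)$ as $\delta\to0$. In particular, the functions of such a chart cannot all have finite mass.*

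The proof uses the $L^2$ smoothing property of the Radon transform (Natterer, 1986). In dimension two this takes the form of the Parseval identity for ridgelets (Candès, 1999).

**Proof** Define $\Psi(p)=\widetilde K_{s(p)}e\,/\,(\tilde g_0(s(p)),e)$ on $B$ and $\Psi=0$ elsewhere, so that $\|\Psi\|_K\le2\kappa$. By Lemma 11, the map $x\mapsto\widetilde K_xe$ is weakly continuous on a separable space. It therefore has separable range, and $\Psi$ is strongly measurable.

Let $20\eta\le\delta\le1/4$, $|t|\le1/4$ and $h=g_{\theta,t}^{[2\delta]}$. On the slab $\{p\in B:|\theta\cdot p-t|\le\delta\}$ we have $|\tilde g_{\theta,t}(s(p))|\le2\delta$. By Lemmas 11 and 12, all but countably many points of the slab satisfy $\tilde h(s(p))=\tilde g_{\theta,t}(s(p))$, and hence

$$\big|\langle h,\Psi(p)\rangle_K-(\theta\cdot p-t)\big|\le2\eta\le\delta/10. \tag{9}$$

Let $\psi$ equal the sign function on $[-1,1]$ and vanish elsewhere. With $d\theta$ the uniform probability measure on the sphere, set

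$$U(\theta,t):=\int\psi\Big(\frac{\theta\cdot p-t}{\delta}\Big)\Psi(p)\,dp,\qquad I(\delta):=\int\!\!\int_{\mathbb R}\|U(\theta,t)\|_K^2\,dt\,d\theta.$$

Let $A\ge2$ be the measure of a central section of $B$. The sections within distance $1/2$ of the center have measure between $3A/4$ and $A$. So (9) gives

$$\langle h,U(\theta,t)\rangle_K\ge\big(\tfrac34-\tfrac15\big)A\delta^2\ge\delta^2.$$

Applying the Cauchy–Schwarz inequality and integrating over $\theta$ and $|t|\le1/4$, we find

$$\delta^4\le2\,\mathcal E(\delta)\,I(\delta). \tag{10}$$

The Fourier transform of $U(\theta,\cdot)$ at $\tau$ is $\delta\,\hat\psi(-\delta\tau)\hat\Psi(\tau\theta)$, and $|\hat\psi(u)|\le\min(|u|,4/|u|)$. The Plancherel formula and polar coordinates give

$$I(\delta)=C_k\,\delta^2\int_{\mathbb R^k}|\hat\psi(\delta|\xi|)|^2\,|\xi|^{1-k}\,\|\hat\Psi(\xi)\|^2\,d\xi.$$

Also $\int\|\hat\Psi\|^2d\xi\le C\kappa^2$. For $k=3$ it follows that $I(\delta)\le C'\kappa^2\delta^4$, and (10) gives the first assertion. For $k=2$,

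$$\int_0^\infty\frac{I(\delta)}{\delta^4}\,d\delta=C_2\int_0^\infty\frac{|\hat\psi(u)|^2}{u^2}\,du\int\|\hat\Psi\|^2d\xi<\infty.$$

If $\mathcal E(\delta)=O(\delta)$, then (10) makes the integral on the left diverge at zero. The final statement follows from Lemma 12. ■

## 5. Inconsistent Kernels

In this section we prove the four cases of Theorem 9. In each case we restrict $K$ to $\mathcal Z$, assume (C), and construct a chart which contradicts Theorem 14.

### 5.1 Arbitrary Kernels

Suppose that $\dim\mathcal Z\ge2n$. By the countable sum theorem, some compact $\mathcal Z'\subseteq\mathcal Z\setminus S_0$ has dimension at least $2n$. Such a space admits a continuous map into $\mathbb R^{2n}$ with a stable value, that is, a value taken by all sufficiently close continuous maps (Hurewicz and Wallman, 1941, Theorem VI.2). After translation and scaling, we obtain $u=(u_1,u_2):\mathcal Z'\to\mathbb R^n\times\mathbb R^n$ such that every continuous map within distance $3$ of $u$ has a zero.

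Fix a unit vector $e$. Choose $g_0,g_1,g_2\in V_0$ such that $\tilde g_0,\tilde g_1,\tilde g_2$ are within $1/2$ of $e,u_1,u_2$ on $\mathcal Z'$. For each $p$ in the unit disc, the map

$$(\tilde g_1-p_1\tilde g_0,\ \tilde g_2-p_2\tilde g_0)$$

is within distance $3$ of $u$, so it has a zero $s(p)$. The pairs consisting of $p$ and such a zero form a compact set which projects onto the disc. A continuous surjection between compact metric spaces has a Borel right inverse, so $s$ may be taken Borel. It is injective because $\tilde g_0$ does not vanish on $\mathcal Z'$. We have obtained a chart of dimension two and defect zero whose functions have finite mass, which is impossible. ■

Together with Section 3, this gives the following conclusion.

**Corollary 15** *On $\mathbb R^d$, $d\ge2$, no bounded scalar kernel is uniformly consistent, but scalar problems are learned uniformly by the kernel of Corollary 8. On an infinite-dimensional separable normed space, a bounded uniformly consistent kernel exists for $\Omega=[0,1]$ and for no finite $\Omega$.*

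### 5.2 Kernels Smooth off the Diagonal

In the second case, each $g\in V_0$ is bounded, and is smooth in the interior of $\mathcal Z$ outside a finite set. For an interior point $x\notin S_0$, let $\mathcal J(x)$ be the space of jets $(\partial^\beta g(x))_{|\beta|\le2}$ of those $g\in V_0$ which are smooth near $x$. Choose $x_0$ at which $\dim\mathcal J(x)$ is maximal. Functions whose jets form a basis at $x_0$ also give a basis throughout a neighborhood $W$ of $x_0$. Hence $\mathcal J(x)$ varies smoothly on $W$.

We claim that $\mathcal J(x_0)$ contains all jets. Otherwise there is a smooth field orthogonal to $\mathcal J(x)$ which is nonzero at $x_0$. It defines a nonzero differential operator $\mathcal L$ of order at most two such that, for every $g\in V_0$, $\mathcal Lg=0$ on $W$ outside a finite set.

Take a test function $\phi$ on $W$ and cut it off in balls of radius $\epsilon$ around that finite set. This changes $\mathcal L^*\phi$ by $O(\epsilon^{-2})$ on a set of volume $O(\epsilon^3)$. Since $g$ is bounded, integration by parts and passage to the limit give $\int(g,\mathcal L^*\phi)\,dx=0$. By the density of $V_0$, we have $\mathcal L^*\phi=0$ for all $\phi$. Thus $\mathcal L=0$, a contradiction.

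Consequently, for a fixed unit vector $e$, there are $g_0,\d,g_3\in V_0$ with

$$g_0(x)=e+O(|x-x_0|^3),\qquad g_i(x)=(x-x_0)_i\,e+O(|x-x_0|^3),\quad i=1,2,3.$$

For small $r$, the map $s(p)=x_0+rp$ and the functions $g_0,g_1/r,g_2/r,g_3/r$ form a chart of dimension three with defect $Cr^2$, for some fixed $C>0$. Their masses are $O(1/r)$. At $\delta=20Cr^2$, Lemma 12 gives $\mathcal E(\delta)=O(r)$. This contradicts Theorem 14 as $r\to0$. ■

This case covers Example 1 for $d\ge3$.

### 5.3 Sobolev Kernels

In the third case, choose a nonzero polynomial $q$ vanishing on $S_0$, and an interior point $x_0$ at which $qv\ne0$. Scale $q$ so that $g_0=qv$ has a unit value $e$ at $x_0$. For a sufficiently small fixed $r$, the map $s(p)=x_0+rp$, together with $g_0$ and $g_i=r^{-1}(x-x_0)_i\,g_0$, forms a chart of dimension three and defect zero.

The functions $g_{\theta,t}$ form a compact subset of $\mathcal H_K$. Given $\epsilon>0$, each such function $g$ is therefore within $\epsilon$ of one of finitely many finite combinations of sections. Let $M_\epsilon$ be the largest of their masses. By Lemma 12,

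$$\|g^{[2\delta]}\|_K^2=\langle g,g^{[2\delta]}\rangle_K\le\epsilon\|g\|_K+2\Lambda M_\epsilon\delta.$$

Hence $\mathcal E(\delta)\to0$ as $\delta\to0$, contrary to Theorem 14. ■

This case covers Example 2 for $d\ge3$.

### 5.4 Invariant Kernels

In the last case, "polynomial" means a trigonometric polynomial on the torus, and the restriction of an algebraic polynomial on the sphere. The operator $L_K\phi=\int K_t\phi(t)\,dt$ preserves the finite-dimensional space of $\mathbb R^n$-valued polynomials of degree at most $j$. On the sphere this follows from the Funk–Hecke formula.

We have $\langle L_K\phi,h\rangle_K=\int(\phi,h)\,dt$, and $\mathcal H_K$ is dense in the continuous functions by Lemma 10. Thus $L_K$ is injective on that space, and so is onto it. Every vector polynomial therefore belongs to $\mathcal H_K$ and has finite mass.

Choose a nonzero real polynomial $q$ vanishing on $S_0$. Choose polynomials $u_1,u_2$ whose differentials are independent at a point where $q\ne0$. After scaling $q$ and changing $(u_1,u_2)$ affinely, the implicit function theorem gives a continuous map $s$ on the unit disc with $u_i(s(p))=p_i$ and $|q(s(p))-1|\le1/2$. For any unit vector $e$, the functions $qe,qu_1e,qu_2e$ form a chart of dimension two and defect zero. They have finite mass, which is impossible. This completes the proof of Theorem 9. ■

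## 6. Conclusion

We have shown that regularized least squares can achieve uniform consistency on any separable metric space, for all input distributions and all bounded jointly continuous targets. It can also attain the pointwise minimax risk on Hölder classes of order less than one, for every design. Both results come from coupling infinitely many tasks.

Caponnetto et al. (2008) single out two conditions which accompany universality in proofs of consistency: finite trace, and compactness of the unit ball of the RKHS. Every continuous matrix-valued kernel on a compact space satisfies both. By Theorem 9, universality and these two conditions together do not imply consistency in the uniform sense.

Two questions are not settled here. For $n$ tasks and dimension between $2$ and $2n-1$, we have excluded only the kernels in cases 2–4 of Theorem 9. For infinitely many tasks, Theorem 3 assumes that the target is continuous in the task as well as in the input. We do not know whether some kernel, in dimension two or more, learns every target in $\mathcal C(\mathcal Z,L^2[0,1])$ uniformly in the norm of $L^2[0,1]$.

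## Appendix

We prove here the two lemmas stated without proof in Section 4.

**Proof of Lemma 10** For $\nu=\delta_x$ and $|f(x)|=1$, the error at $x$ is at least $\lambda_m/(\kappa^2+\lambda_m)$. Hence $\lambda_m\to0$.

If $\nu$ has finite support $S$, then (C) shows that the restrictions of $\mathcal H_K$ to $S$ are dense in $(\mathbb R^n)^S$, and so fill it. The block Gram matrix $K_S$ is therefore invertible, and $P_S$ is defined. Once every point of $S$ has been sampled, the coefficients of $f_m$ solve $(K_S+\lambda_mF_m^{-1})c=f|_S$, where $F_m$ is the diagonal matrix of empirical frequencies. Consequently

$$f_m\to P_Sf\quad\text{in }\mathcal H_K,\text{ almost surely}. \tag{11}$$

Let $\mathcal D$ be the complete metric space of discrete probability measures on $\mathcal Z$, under total variation. The finitely supported measures are dense in $\mathcal D$, and the measures of full support form a dense $G_\delta$. The function

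$$R_m(\nu,f):=\mathbb E\min(1,\|f_m-f\|_{\mathcal Z})$$

is Lipschitz in $\nu$, uniformly in $f$, and is continuous in $f$ by dominated convergence. Hence the sets

$$\{(\nu,f):R_m(\nu,f)\le\tfrac12\text{ for all }m\ge k\},\qquad k\in\mathbb N,$$

are closed in $\mathcal D\times\mathcal C(\mathcal Z,\mathbb R^n)$. By (C) they cover a dense $G_\delta$. By Baire's theorem, one of them contains a product of open balls about some $(\nu_0,f_0)$, and we may take $\nu_0$ to have finite support $S_0$.

Every finite $S\supseteq S_0$ is the support of a measure in the first ball. By (11), $\|P_Sf-f\|_{\mathcal Z}\le1/2$ for all such $S$ and all $f$ in the second ball. By linearity, the operators $P_S$ are uniformly bounded on $\mathcal C(\mathcal Z,\mathbb R^n)$. Data on $S$ extend continuously without increase of norm, so the first assertion follows.

For the second, fix $f$ and $\epsilon<1$, and repeat the argument on $\mathcal D$ alone with $\epsilon$ in place of $1/2$. This gives a finite set $S_1$ such that $\|P_Sf-f\|_{\mathcal Z}\le\epsilon$ for all finite $S\supseteq S_1$. Take $S=S_0\cup S_1$. ■

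**Proof of Lemma 11** We first show that $g=K_zy$ is continuous at every $x\ne z$. Since $g$ is bounded, it suffices to consider distinct points $t_j\to x$, different from $x$ and $z$, for which $g(t_j)$ has a limit $a$.

Choose a continuous $f$ which agrees with $g$ at $z$ and at all $t_j$, so that $f(x)=a$. Let $\nu$ be a discrete measure with exactly these atoms, and let $\pi_m$ be the empirical frequency of $z$. The optimality condition in (1), tested with $v=f_m-g$, gives

$$\pi_m|v(z)|^2+\lambda_m\|v\|_K^2\le-\lambda_m\langle g,v\rangle_K\le\lambda_m|y|\,|v(z)|.$$

Thus $\|f_m-g\|_K^2\le\lambda_m|y|^2/(4\pi_m)$, which tends to zero almost surely. Since $x$ lies in the support of $\nu$, condition (C) gives $g(x)=a$.

Now let $x$ be a non-isolated point, and let $\Pi_x$ be the projection onto the closed span of the sections at points other than $x$. For $t\ne x$, the vectors $K_ty$ are bounded and lie in that span. By the continuity just proved, they converge weakly to $\Pi_xK_xy$ as $t\to x$. Put $\widetilde K_x=\Pi_xK_x$, and put $\widetilde K_x=K_x$ at isolated points.

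Then $\tilde h$ is given by the stated limits. If $|h-\tilde h(x)|\le\epsilon$ on a punctured open neighborhood of $x$, the same bound holds there for $\tilde h$. Therefore $\tilde h$ is continuous, and no set $\{|h-\tilde h|>2\epsilon\}$ has an accumulation point. Each of these sets is finite by compactness, so $h=\tilde h$ outside a countable set. ■
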